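\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Nor}{\mathcal N}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\allowdisplaybreaks

\begin{document}
\title[A sharp condition for U-statistics of local moments]{A sharp dependence condition for U-statistics of local sample moments}
\author{Claude}
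\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider U-statistics whose entries are functions of the sample moments of $b_n$ consecutive blocks of length $\ell_n$ from a Bernoulli shift with physical dependence coefficients $\delta_i$. Dehling, Giraudo and Schmidt proved asymptotic normality for Lipschitz kernels when $\sum i^2\delta_i<\infty$ and $b_n=o(\ell_n)$. We show that $\sum\delta_i<\infty$ and $b_n=O(\ell_n)$ suffice. The second condition is optimal in general, and it can be dropped if the function of the moments is globally Lipschitz. For every choice of blocks, we determine exactly which regular decay rates of $\delta_i$ guarantee the limit theorem among processes satisfying Hannan's condition. For polynomially growing blocks, $\delta_i=o(1/(|i|\log|i|))$ is sufficient and $\delta_i=O(1/(|i|\log|i|))$ is not. We also obtain the limit theorem for kernels with jumps.
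\end{abstract}
\maketitle

\section{Introduction}

For a symmetric Borel function $h\colon\R^r\to\R$ and a sequence $V=(V_j)$ of real random variables, the U-statistic of the first $b$ terms is the average
\[
\U_b(V;h):=\binom br^{-1}\sum_{1\le j_1<\dots<j_r\le b}h(V_{j_1},\dots,V_{j_r}).
\]
Such averages go back to Halmos \cite{Hal} and Hoeffding \cite{Hoe}. For i.i.d.\ entries and a square integrable kernel, Hoeffding showed that $\sqrt b(\U_b-\E\,\U_b)$ has a normal limit with variance $r^2\Var(\E[h(V_1,\dots,V_r)\mid V_1])$. Versions of this theorem were obtained by Sen \cite{Sen} for finite-range dependence, and by Hsing and Wu \cite{HW} and Giraudo \cite{Gir} for functionals of an i.i.d.\ sequence.

The entries considered here summarise the blocks $B_{n,j}:=\{(j-1)\ell_n+1,\dots,j\ell_n\}$ of a stationary process $(X_t)_{t\in\Z}$. Given $g\colon\R^m\to\R$, put
\begin{equation}\label{eq:W}
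W_{n,j}:=\sqrt{\ell_n}\,g\Big(\frac1{\ell_n}\sum_{t\in B_{n,j}}X_t,\dots,\frac1{\ell_n}\sum_{t\in B_{n,j}}X_t^m\Big),
\qquad U_n:=\U_{b_n}(W_n;h),
\end{equation}
where $W_n=(W_{n,j})_j$. Throughout, both $\ell_n$ and $b_n$ tend to infinity. With Gini's kernel $h(x,y)=|x-y|$, statistics of this form underlie the test for constant variance of Schmidt, Wornowizki, Fried and Dehling \cite{SWFD} and the test for constant mean of Schmidt \cite{Sch}. B\"ucher and Staud \cite{BS} treat the analogous problem for block maxima.

The general statistic \eqref{eq:W}, with $r=2$, was studied by Dehling, Giraudo and Schmidt \cite{DGS}. They assume that $X_t$ is a functional of an i.i.d.\ sequence with $2m$ moments, and that $g$ has a bounded gradient near the vector of true moments. Their main result, \cite[Theorem 2]{DGS}, gives asymptotic normality of $U_n$ if
\begin{equation}\label{eq:old}
\sum_{i\in\Z}i^2\delta_i<\infty,\qquad b_n/\ell_n\to0,\qquad h\text{ is Lipschitz}.
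\end{equation}
Here $\delta_i$ are the physical dependence coefficients of $(X_t,\dots,X_t^m)$. To our knowledge, this has remained the most general result for \eqref{eq:W} under physical dependence.

We improve each of the three conditions in \eqref{eq:old}, for kernels of any order and with the same moment assumption. Theorem~\ref{thm:main} replaces the first by a condition that is weaker than $\sum\delta_i<\infty$, and Theorem~\ref{thm:sharp} shows that the new condition is sharp for every choice of $b_n$ and $\ell_n$. The second becomes $b_n=O(\ell_n)$, which is optimal, and it disappears if $g$ is globally Lipschitz. Theorem~\ref{thm:jump} admits kernels with jumps, without any density assumption on the data. The first two improvements come from resampling whole blocks of innovations, where \cite{DGS} approximates each observation by a function of a fixed number of innovations. The third rests on a concentration inequality for the block statistics.

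\section{Main results}

A \emph{Bernoulli shift} is a sequence $V_j=F((\xi_{j-k})_{k\in\Z})$, where $F$ is measurable and the innovations $\xi_k$ are i.i.d.\ with values in a standard Borel space. It is one-sided if $V_j$ depends only on $(\xi_k)_{k\le j}$. Let $(\xi_k')$ be an independent copy of $(\xi_k)$. If $T$ is a function of the innovations, $T^{*,k}$ denotes the result of replacing $\xi_k$ by $\xi'_k$. The physical dependence coefficients of Wu \cite{Wu} are $\delta_k(V):=\|V_0-V_0^{*,k}\|_2$, so that $\|V_j-V_j^{*,k}\|_2=\delta_{k-j}(V)$.

We write $|\cdot|$ for the Euclidean norm and $\sd$ for the standard deviation. Lipschitz constants of kernels refer to the norm $\sum_s|x_s|$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables and let $V^{(1)},V^{(2)},\dots$ be independent copies of $V_0$, independent of $V$. Given $\sigma\ge0$, set
\[
\theta(V;h):=\E h(V^{(1)},\dots,V^{(r)}),\qquad
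\gamma^2:=\Var\big(\E[h(\sigma\zeta_1,\dots,\sigma\zeta_r)\mid\zeta_1]\big).
\]

We begin with a limit theorem for triangular arrays whose rows are Bernoulli shifts.

\begin{theorem}\label{thm:array}
For each $n$, let $V_n=(V_{n,j})_{j\in\Z}$ be a real Bernoulli shift. Suppose that $(V_{n,1}^2)_{n\ge1}$ is uniformly integrable and that $(V_{n,1},\dots,V_{n,k})\to(\sigma\zeta_1,\dots,\sigma\zeta_k)$ in distribution for every $k$. For integers $K\ge1$ put
\[
\lambda_n(K)^2:=\frac1{b_n}\sum_{k\in\Z}\Big(\sum_{j=1}^{b_n}\delta_{k-j}(V_n)\ind{|k-j|>K}\Big)^2 .
\]
Let $h$ and $h_n$ be symmetric Borel kernels of order $r$, and assume one of the following.
\begin{enumerate}
\item[(a)] $h_n=h$ is Lipschitz and $\lim_{K\to\infty}\limsup_{n\to\infty}\lambda_n(K)=0$.
\item[(b)] $h_n$ is $L_n$-Lipschitz with $L_n\ge1$ and $L_n\lambda_n(1)\to0$. Moreover, $|h_n(x)|\le C(1+|x|)$, and for $\Nor(0,\sigma^2)^{\otimes r}$-almost every $x$ we have $h_n(x_n)\to h(x)$ whenever $x_n\to x$.
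\end{enumerate}
Then $\sqrt{b_n}\big(\U_{b_n}(V_n;h_n)-\theta(V_n;h_n)\big)$ converges in distribution to $\Nor(0,r^2\gamma^2)$, and its expectation tends to zero.
\end{theorem}

From now on, $(X_t)$ is a Bernoulli shift with innovations $(\varepsilon_u)_{u\in\Z}$ and $\E X_0^{2m}<\infty$. Define
\[
v_0:=(\E X_0^k)_{k=1}^m,\quad Y_t:=(X_t^k)_{k=1}^m-v_0,\quad \delta_i:=\delta_i(Y),\quad
Z_{n,j}:=\frac1{\sqrt{\ell_n}}\sum_{t\in B_{n,j}}Y_t .
\]
Let $N_n:=b_n\ell_n$ be the number of observations. The dependence between distant blocks will be measured by
\[
\Lambda_n(K)^2:=\sum_{q\in\Z}\Big(\sum_{qN_n\le i<(q+1)N_n}\delta_i\ind{|i|>K\ell_n}\Big)^2 .
\]
With $\Theta_M:=\sum_{|i|>M}\delta_i$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:Lambda}
\Lambda_n(K)\le\Theta_{K\ell_n},\qquad
\Lambda_n(K)\le\sum_{K\ell_n<|i|\le N_n}\delta_i+\Big(N_n\sum_{|i|>N_n}\delta_i^2\Big)^{1/2}.
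\end{equation}
We use the following conditions.
\begin{enumerate}
\item[(G)] The Borel function $g$ is Lipschitz in a neighbourhood of $v_0$, is differentiable at $v_0$, and satisfies $g(v_0)=0$.
\item[(A)] There is a matrix $\Sigma$ such that $\E|Z_{n,1}|^2\to\operatorname{tr}\Sigma$ and, for every $k$, the law of $(Z_{n,1},\dots,Z_{n,k})$ converges weakly to $\Nor(0,\Sigma)^{\otimes k}$.
\item[(B)] $\lim_{K\to\infty}\limsup_{n\to\infty}\Lambda_n(K)=0$.
\end{enumerate}
Condition (A) is the ordinary central limit theorem for finitely many blocks. By Lemma~\ref{lem:Hannan}, it holds with $\Sigma=\sum_t\Cov(Y_0,Y_t)$ under Hannan's condition \cite{Han}
\begin{equation}\label{eq:Hannan}
\sum_{t\in\Z}\|P_0Y_t\|_2<\infty,
\end{equation}
where $P_i:=\E[\,\cdot\mid\F_i]-\E[\,\cdot\mid\F_{i-1}]$ and $\F_i:=\sigma(\varepsilon_u,u\le i)$.

As pointed out in \cite{DGS}, $U_n$ need not be integrable, so the centring involves a truncation. Let $\bar g$ be any Lipschitz function on $\R^m$ that agrees with $g$ near $v_0$. The product of $g$ with a smooth cut-off function, used in \cite{DGS}, is one choice. Define $\bar W_{n,j}$ and $\bar U_n$ by \eqref{eq:W} with $\bar g$ in place of $g$, and set
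\[
\theta_n:=\theta(\bar W_n;h),\qquad \sigma^2:=\nabla g(v_0)^\top\Sigma\,\nabla g(v_0).
\]
The constant $\theta_n$ depends only on the law of a single block.

\begin{theorem}\label{thm:main}
Assume \textup{(G)}, \textup{(A)} and \textup{(B)}, and let $h$ be a symmetric Lipschitz kernel of order $r$. Then
\begin{equation}\label{eq:CLT}
\sqrt{b_n}(\bar U_n-\theta_n)\to\Nor(0,r^2\gamma^2)\ \text{ in distribution},\qquad
\sqrt{b_n}(\E\bar U_n-\theta_n)\to0 .
\end{equation}
If $b_n=O(\ell_n)$, or if $g$ is globally Lipschitz and $\bar g=g$, then also
\begin{equation}\label{eq:CLT2}
\sqrt{b_n}(U_n-\theta_n)\to\Nor(0,r^2\gamma^2)\ \text{ in distribution}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Conditions \textup{(A)} and \textup{(B)} hold in each of the following cases.
\begin{enumerate}
\item $\sum_{i\in\Z}\delta_i<\infty$, with no relation between $b_n$ and $\ell_n$.
\item \eqref{eq:Hannan} holds, $\delta_i=o\big(1/(|i|\log|i|)\big)$ and $\log b_n=O(\log\ell_n)$.
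\end{enumerate}
\end{corollary}

Theorem~2 of \cite{DGS} is contained in the first case.

\begin{example}\label{ex:linear}
Let $X_t=\sum_ja_j\varepsilon_{t-j}$ with $\E\varepsilon_0^{2m}<\infty$. Then Corollary~\ref{cor}\textup{(1)} applies as soon as $\sum_j|a_j|<\infty$. The corresponding assumption in \cite{DGS} is $\sum_jj^2|a_j|<\infty$.
\end{example}

The next theorem identifies, for any given blocks, the decay rates that guarantee the limit theorem. Failure already occurs for Gini's mean difference of block means.

\begin{theorem}\label{thm:sharp}
Let $(a_i)_{i\ge1}$ be positive numbers such that $i^\beta a_i$ is non-increasing for some $\beta>1/2$, and consider the condition
\begin{equation}\label{eq:star}
\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{K\ell_n<i\le b_n\ell_n}a_i=0 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:star} holds, every process with $\delta_i=O(a_{|i|})$ satisfies \textup{(B)}.
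\item Suppose that \eqref{eq:star} fails, and let $m=1$, $g(x)=x$ and $h(x,y)=|x-y|$. There is a centred one-sided Bernoulli shift with moments of all orders, satisfying \eqref{eq:Hannan}, $\sigma>0$ and $\delta_i=O(a_{|i|})$, such that $\sqrt{b_n}(U_n-\mu_n)$ does not converge in distribution to $\Nor(0,4\gamma^2)$ for any constants $\mu_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\ell_n=\lfloor n^s\rfloor$ and $b_n=\lfloor n/\ell_n\rfloor$ with $0<s<1$. For $a_i=1/(i\log(i+1))$, the sum in \eqref{eq:star} tends to $\log(1/s)>0$. Hence $o$ cannot be replaced by $O$ in Corollary~\ref{cor}(2). Furthermore, \eqref{eq:star} holds for all choices of blocks if and only if $\sum a_i<\infty$. In this sense Corollary~\ref{cor}(1) is sharp as well.
\end{remark}

The restriction $b_n=O(\ell_n)$ in \eqref{eq:CLT2} cannot be relaxed, even for independent data.

\begin{example}\label{ex:range}
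Suppose that $b_n/\ell_n$ is unbounded. Let $m=1$, $g(x)=x+x^2$ and $h(x,y)=x+y$. There is a centred i.i.d.\ sequence with finite positive variance for which $\sqrt{b_n}(U_n-\mu_n)$ is not tight for any constants $\mu_n$.
\end{example}

We turn to discontinuous kernels. Let $\mathcal M$ be the linear span of the functions $x\mapsto\psi(e_1x_1,\dots,e_rx_r)$, where $e_s\in\{-1,1\}$ and $\psi\colon\R^r\to[0,1]$ is Borel and non-decreasing in each variable. For $r=2$, this class contains $\ind{|x-y|\le t}$, $\sgn(x+y)$ and $\sgn(xy)$.

\begin{theorem}\label{thm:jump}
Let the symmetric kernel $h$ be the sum of a Lipschitz function and an element of $\mathcal M$. Suppose that, for some $0<\alpha\le1/2$,
\[
\Theta_M=O(M^{-\alpha})\qquad\text{and}\qquad b_n=o(\ell_n^{2\alpha}).
\]
Assume \textup{(G)}, that $g$ is continuously differentiable near $v_0$, and that $\sigma>0$. Then \eqref{eq:CLT} and \eqref{eq:CLT2} hold.
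\end{theorem}

In particular, if $\sum|i|^{1/2}\delta_i<\infty$, jumps are allowed in the whole range $b_n=o(\ell_n)$ of \cite{DGS}. In contrast to the Lipschitz case, a restriction on $b_n$ is now needed even for linear $g$ and bounded data.

\begin{example}\label{ex:jump}
Suppose that $b_n/\ell_n$ is unbounded. Let $m=1$, $g(x)=x$ and $h(x,y)=x+y+\ind{x=0}+\ind{y=0}$. There is a bounded, centred, one-sided Bernoulli shift with $\delta_i=O(2^{-|i|})$ and $\sigma>0$ for which $\sqrt{b_n}(U_n-\mu_n)$ is not tight for any constants $\mu_n$.
\end{example}

For kernels with jumps we leave two points open: the boundary case $b_n\asymp\ell_n$, and whether the exponent $2\alpha$ is optimal when $\alpha<1/2$.

\section{Proofs}

We often omit the index $n$. Constants $C$ may change from line to line and do not depend on $n$.

\subsection{Proof of Theorem \ref{thm:array}}

In case (a), let $L_n=\max(1,\Lip h)$. In both cases, $\omega(K):=\limsup_nL_n\lambda_n(K)$ tends to zero as $K\to\infty$, and hence so does
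\[
\eta(K):=\inf_{K_0\ge1}\big(K_0\,\omega(K)+\omega(K_0)\big)\ \ge\ \omega(K).
\]
Fix $K$ with $\eta(K)<\infty$. In this proof, constants depend on $K$ only when written $C_K$. Put $\Delta_k:=\delta_k(V)$ and $\Delta_k':=\Delta_k\ind{|k|>K}$. The quantity
\[
\lambda(K,J)^2:=\frac1J\sum_k\Big(\sum_{j=1}^J\Delta'_{k-j}\Big)^2=\sum_{u,v}\Delta'_u\Delta'_v\Big(1-\frac{|u-v|}J\Big)_+
\]
is non-decreasing in $J$, and $\lambda(K,b)=\lambda(K)$. The variables $\tilde V_j:=\E[V_j\mid\xi_{j-K},\dots,\xi_{j+K}]$ are $2K$-dependent, and their squares are uniformly integrable. By Jensen's inequality and Lemma~\ref{lem:ES},
\[
\delta_k(\tilde V)\le\Delta_k,\qquad \rho:=\|V_0-\tilde V_0\|_2\le\lambda(K,1)\le\lambda(K).
\]

\emph{Step 1: a comparison inequality.} Let $H$ be any symmetric $L$-Lipschitz kernel of order $r$, let $r\le J\le b$ and $K_0\ge1$, and put $R:=\U_J(V;H)-\U_J(\tilde V;H)$. We claim that
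\begin{equation}\label{eq:compare}
\sqrt J\,\sd(R)\le2rL\big(r(2K_0+1)\lambda(K)+\lambda(K_0)\big).
\end{equation}
Fix $k\in\Z$ and let $n_k$ be the number of $j\in\{1,\dots,J\}$ with $|j-k|\le K_0$. The proportion of $r$-tuples that contain such an index is at most $rn_k/J$. Each summand of $R$ has $L^2$-norm at most $rL\rho$, so it changes by at most $2rL\rho$ when $\xi_k$ is resampled. For a tuple $(j_1,\dots,j_r)$ that contains no such index, we bound the changes of the two kernel values separately, which gives $2L\sum_s\Delta_{k-j_s}$. Thus
\[
\|R-R^{*,k}\|_2\le\frac{2rL}J\Big(r\rho\,n_k+\sum_{j=1}^J\Delta_{k-j}\ind{|k-j|>K_0}\Big).
\]
Since $\sum_kn_k^2\le(2K_0+1)^2J$, Lemma~\ref{lem:ES} yields \eqref{eq:compare}. In particular,
\begin{equation}\label{eq:step1}
\limsup_n\sqrt b\,\sd\big(\U_b(V;h_n)-\U_b(\tilde V;h_n)\big)\le C\eta(K).
\end{equation}

\emph{Step 2: Hoeffding's decomposition.} Let
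\begin{gather*}
\tilde\phi(x):=\E h_n(x,\tilde V^{(2)},\dots,\tilde V^{(r)}),\qquad\tilde\theta:=\E\tilde\phi(\tilde V_0),\\
h^\circ(x_1,\dots,x_r):=h_n(x_1,\dots,x_r)-\tilde\theta-\sum_{s=1}^r(\tilde\phi(x_s)-\tilde\theta).
\end{gather*}
Then
\[
\U_b(\tilde V;h_n)=\tilde\theta+\frac rb\sum_{j=1}^b(\tilde\phi(\tilde V_j)-\tilde\theta)+\U_b(\tilde V;h^\circ).
\]
Integrating $h^\circ$ in all variables but one against the law of $\tilde V_0$ gives zero. In the expansion of $\E\,\U_b(\tilde V;h^\circ)^2$, a term therefore vanishes if at most one pair among its $2r$ indices is at distance $\le2K$. There are at most $C_Kb^{2r-2}$ other terms, and they are bounded by the linear growth of $h_n$. Hence $\|\U_b(\tilde V;h^\circ)\|_2\le C_K/b$.

\emph{Step 3: the variance of the linear part.} For a stationary sequence $T$, write $s_J(T):=J^{-1/2}\sd(T_1+\dots+T_J)$. We show that
\begin{equation}\label{eq:step3}
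\limsup_n\big|s_b(\tilde\phi(\tilde V))-\gamma\big|\le C\eta(K).
\end{equation}
Let $\phi(x):=\E h_n(x,V^{(2)},\dots,V^{(r)})$, so that $\sup|\phi-\tilde\phi|\le rL_n\rho$. We have
\[
\Cov(\phi(V_1),\phi(V_j))=\Cov\big(h_n(V_1,V^{(2)},\dots,V^{(r)}),\,h_n(V_j,V^{(r+1)},\dots,V^{(2r-1)})\big).
\]
By the extended continuous mapping theorem and uniform integrability, this tends to $\gamma^2$ for $j=1$ and to $0$ for each $j>1$.

Also $\Cov(\tilde\phi(V_1),\tilde\phi(V_j))\to0$ for each $j>1$. In case (b), this follows from $L_n\rho\to0$. In case (a), the functions $\tilde\phi$ are uniformly Lipschitz and bounded at the origin. Every subsequence thus has a further subsequence along which they converge locally uniformly, and the asymptotic independence of $V_1$ and $V_j$ gives the claim. Consequently, for fixed $J$,
\[
\limsup_n|s_J(\tilde\phi(V))-\gamma|=\limsup_n|\sd(\tilde\phi(V_1))-\gamma|\le r\omega(K).
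\]
Inequality \eqref{eq:compare}, applied to the kernel $\tilde\phi$ of order one, gives
\[
\limsup_n|s_J(\tilde\phi(\tilde V))-s_J(\tilde\phi(V))|\le C\eta(K).
\]
Finally, $2K$-dependence implies $|s_b(\tilde\phi(\tilde V))^2-s_J(\tilde\phi(\tilde V))^2|\le C_K/J$ for $2K<J\le b$. Letting $J\to\infty$ proves \eqref{eq:step3}.

The squares of $\tilde\phi(\tilde V_j)$ are uniformly integrable, so Lemma~\ref{lem:mdep} applies to the linear part. Combining it with \eqref{eq:step1}, Step 2 and \eqref{eq:step3}, we get for every $t\in\R$
\[
\limsup_n\Big|\E\exp\Big(\mathrm it\sqrt b\big(\U_b(V;h_n)-\E\,\U_b(V;h_n)\big)\Big)-\mathrm e^{-t^2r^2\gamma^2/2}\Big|\le C|t|\eta(K).
\]
Letting $K\to\infty$ gives the normal limit with centring at the expectation.

\emph{Step 4: the centring.} It remains to show that $\sqrt b\,(\E\,\U_b(V;h_n)-\theta(V;h_n))\to0$. We may assume $r\ge2$. Tuples with two indices at distance $\le2K$ contribute at most $C_K/b$ to $\E\,\U_b(V;h_n)-\theta(V;h_n)$.

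For any other tuple $(j_1,\dots,j_r)$, assign each $u\in\Z$ to one index $s$ as follows. If $|u-j_s|\le K$ for some $s$, which is then unique, choose this $s$. Otherwise choose an $s$ that maximises $\Delta_{u-j_s}$. Form $\hat V_s$ from $V_{j_s}$ by resampling all $\xi_u$ that are not assigned to $s$, using independent new copies for different $s$. Then $\hat V_1,\dots,\hat V_r$ are independent copies of $V_0$, and by Lemma~\ref{lem:ES},
\[
\|V_{j_s}-\hat V_s\|_2\le\sum_{s'\ne s}\bigg(\sum_{|u-j_{s'}|\le K}\Delta'_{u-j_s}+\Big(\sum_u\Delta'_{u-j_s}\Delta'_{u-j_{s'}}\Big)^{1/2}\bigg).
\]
Recall that $\sum_u(\sum_{j=1}^b\Delta'_{u-j})^2=b\lambda(K)^2$. By the Cauchy--Schwarz inequality, the averages of the two terms in the bracket over all pairs $j_s\ne j_{s'}$ are at most $(2K+1)\lambda(K)/(b-1)$ and $\lambda(K)/\sqrt{b-1}$, respectively. Therefore
\[
\limsup_n\sqrt b\,\big|\E\,\U_b(V;h_n)-\theta(V;h_n)\big|\le C\omega(K),
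\]
and we let $K\to\infty$. \qed

\subsection{Outline of the proofs of Theorems \ref{thm:main} and \ref{thm:jump}}

We deduce both theorems from three lemmas, which are proved in the next subsection. The sequence $\bar W_n$ is regarded as a Bernoulli shift with the block innovations $\xi_k:=(\varepsilon_u)_{u\in B_{n,k}}$.

\begin{lemma}\label{lem:trunc}
Under \textup{(G)} and \textup{(A)}, the sequence $(\bar W_{n,1}^2)_{n\ge1}$ is uniformly integrable and $(\bar W_{n,1},\dots,\bar W_{n,k})\to(\sigma\zeta_1,\dots,\sigma\zeta_k)$ in distribution for every $k$. Moreover, $\PP(U_n\ne\bar U_n)=o(b_n/\ell_n)$.
\end{lemma}

\begin{lemma}\label{lem:block}
For $V_n=\bar W_n$ and every $K\ge1$, we have $\lambda_n(K)\le4\Lip(\bar g)\Lambda_n(K)$.
\end{lemma}

These two lemmas and Theorem~\ref{thm:array}(a) prove Theorem~\ref{thm:main}.

For Theorem~\ref{thm:jump} we smooth the kernel, and so we must bound the probability that the entries lie close to a jump. Write $\mathbf 1=(1,\dots,1)\in\R^r$.

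\begin{lemma}\label{lem:conc}
Let the process and $g$ be as in Theorem~\ref{thm:jump}. Let $\varphi\colon\R^r\to\R$ be non-decreasing in each variable, with $\varphi(y+z\mathbf 1)=\varphi(y)+z$ for all $y\in\R^r$ and $z\in\R$. For distinct integers $j_1,\dots,j_r$, signs $e_1,\dots,e_r$ and $\tau>0$,
\[
\sup_{x\in\R}\PP\big(|\varphi(e_1\bar W_{n,j_1},\dots,e_r\bar W_{n,j_r})-x|\le\tau\big)\le C(\tau+\ell_n^{-\alpha}),
\]
where $C$ depends only on the process, $\bar g$, $\alpha$ and $r$. The same bound holds with independent copies of $\bar W_{n,1}$ in place of the $\bar W_{n,j_s}$.
\end{lemma}

To prove Theorem~\ref{thm:jump}, choose $\tau_n>0$ with $\ell_n^{-\alpha}/\tau_n\to0$ and $\sqrt{b_n}\tau_n\to0$. Let $h_n(x)$ be the average of $h$ over the cube $x+[-\tau_n,\tau_n]^r$. These kernels are symmetric, grow at most linearly, uniformly in $n$, and are $L_n$-Lipschitz with $L_n=C/\tau_n$. By Lemma~\ref{lem:block} and \eqref{eq:Lambda}, $L_n\lambda_n(1)\le C\ell_n^{-\alpha}/\tau_n\to0$.

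A function that is non-decreasing in each variable is continuous wherever it is continuous in the direction $\mathbf 1$. This fails at only countably many points of each line in that direction. Hence $h$ is continuous Lebesgue-almost everywhere, and at each continuity point $x$ we have $h_n(x_n)\to h(x)$ whenever $x_n\to x$. Since $\sigma>0$ and (A) holds by Lemma~\ref{lem:Hannan}, Theorem~\ref{thm:array}(b) applies to $\bar W_n$ and $h_n$.

It remains to remove the smoothing. The difference $|h(x)-h_n(x)|$ is bounded by $C\tau_n$ plus a fixed linear combination of terms
\[
\psi(y+\tau_n\mathbf 1)-\psi(y-\tau_n\mathbf 1)=\int_0^1\ind{\psi(y-\tau_n\mathbf 1)\le u<\psi(y+\tau_n\mathbf 1)}\,du,\qquad y=(e_sx_s)_{s=1}^r,
\]
with $\psi$ as in the definition of $\mathcal M$. The integrand vanishes if $\{\psi>u\}$ is empty or equal to $\R^r$. Otherwise, $\varphi_u(y):=\sup\{z:\psi(y-z\mathbf 1)>u\}$ is finite and satisfies the assumptions of Lemma~\ref{lem:conc}, and the integrand is at most $\ind{|\varphi_u(y)|\le\tau_n}$. It follows that
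\[
\E\big|\bar U_n-\U_{b_n}(\bar W_n;h_n)\big|+\big|\theta_n-\theta(\bar W_n;h_n)\big|\le C(\tau_n+\ell_n^{-\alpha})=o(b_n^{-1/2}).
\]
This proves \eqref{eq:CLT}. As $b_n=o(\ell_n)$, Lemma~\ref{lem:trunc} then gives \eqref{eq:CLT2}.

\subsection{Proof details}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
By (A), $(|Z_{n,1}|^2)_{n\ge1}$ is uniformly integrable. Since $\bar W_{n,j}=\sqrt\ell\,\bar g(v_0+Z_{n,j}/\sqrt\ell)$, we have $|\bar W_{n,j}|\le\Lip(\bar g)|Z_{n,j}|$, and the convergence in distribution follows from the delta method. If $\bar g=g$ on the closed ball of radius $a>0$ about $v_0$, then
\[
\PP(U_n\ne\bar U_n)\le b\,\PP(|Z_{n,1}|>a\sqrt\ell)\le\frac b{a^2\ell}\,\E\big[|Z_{n,1}|^2\ind{|Z_{n,1}|>a\sqrt\ell}\big]=o(b/\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Put $d_k:=\sum_{k\ell\le i<(k+1)\ell}\delta_i\ind{|i|>K\ell}$ and $D_q:=\sum_{qb\le k<(q+1)b}d_k$, so that $\Lambda_n(K)^2=\sum_qD_q^2$. Let $|k|>K$. For $i\in B_{n,k}$ and $t\in B_{n,0}$ we have $(k-1)\ell<i-t<(k+1)\ell$, and in particular $|i-t|>K\ell$. Lemma~\ref{lem:ES}, applied to $Z_{n,0}$ and the set $B_{n,k}$, gives
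\[
\delta_k(\bar W_n)\le\Lip(\bar g)\bigg(\frac1\ell\sum_{i\in B_{n,k}}\Big(\sum_{t\in B_{n,0}}\delta_{i-t}\Big)^2\bigg)^{1/2}\le\Lip(\bar g)(d_{k-1}+d_k).
\]
A sum $d_k+\dots+d_{k+b-1}$ is at most $D_q+D_{q+1}$, where $q=\lfloor k/b\rfloor$. The $\ell^2(\Z)$-norm of these sums is therefore at most $2\sqrt b\,\Lambda_n(K)$, and the assertion follows.
\end{proof}

The next proof combines Stein's use of antisymmetric functions \cite{Stein} with the concentration inequality method of Chen and Shao \cite{CS}. The closest result known to us is due to Jirak \cite{Jir}, who adapts that method to obtain Berry--Esseen bounds for partial sums of Bernoulli shifts. He assumes $p>2$ moments and summability of the $L^p$ dependence coefficients with weight $|i|^{1/2}$. Here only two moments of $Y_t$ are available, and the statistic is a nonlinear function of several blocks.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
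We may assume that $\ell$ is large.

\emph{Step 1: choice of constants.} Let $\nu:=\nabla g(v_0)$ and $\tilde Y_t:=\E[Y_t\mid\varepsilon_{t-K},\dots,\varepsilon_{t+K}]$, and put
\[
G_v:=\sum_{t}\langle\nu,\tilde Y_t-\tilde Y_t^{*,v}\rangle .
\]
This is a function of $\varepsilon_{v-2K},\dots,\varepsilon_{v+2K}$ and $\varepsilon_v'$ that changes sign when $\varepsilon_v$ and $\varepsilon'_v$ are exchanged. Since $\delta_i(Y-\tilde Y)\le2\min(\delta_i,\|Y_0-\tilde Y_0\|_2)$, dominated convergence gives $\sum_i\delta_i(Y-\tilde Y)\to0$ as $K\to\infty$. Thus $G_0$ converges in $L^2$ to the symmetric variable $\sum_t\langle\nu,Y_t-Y_t^{*,0}\rangle$. The conditional expectation of this limit given $\F_0$ is $\sum_t\langle\nu,P_0Y_t\rangle$, which has variance $\sigma^2>0$ by Lemma~\ref{lem:Hannan}. Hence there are $c,p>0$ such that $\PP(G_0>2c)\ge p$ for all large $K$.

Set $\epsilon:=(c^2p^r/80)^{1/2}$. Fix such a $K$ so large, and $\kappa>0$ so small, that the $\R^{2m}$-valued Bernoulli shift
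\[
H_t:=\big(|\nu|(Y_t-\tilde Y_t),\ \kappa Y_t\big)
\]
satisfies $2r\sum_i\delta_i(H)\le\epsilon$. Note that $\delta_i(H)\le C\delta_i$.

On a small ball about $v_0$, the function $\bar g(x)-\langle\nu,x-v_0\rangle$ is $\kappa$-Lipschitz. By Chebyshev's inequality, changing $\bar g$ outside this ball alters the probability in the lemma by at most $C/\ell$. We may therefore assume that this function is $\kappa$-Lipschitz on $\R^m$.

\emph{Step 2: one exchange in each block.} Let $T:=\sqrt\ell\,\varphi(e_1\bar W_{j_1},\dots,e_r\bar W_{j_r})$, $o_s:=(j_s-1)\ell$ and $I:=\{2K+1,\dots,\ell-2K\}$. For $i\in I$, the superscript $[i]$ indicates that $\varepsilon_v$ and $\varepsilon_v'$ have been exchanged at the $r$ sites $v=o_s+i$. Among these sites, only $o_s+i$ affects the $\tilde Y_t$ with $t\in B_{n,j_s}$, and it affects no other $\tilde Y_t$. Hence, for every $s$,
\[
\big|\sqrt\ell(\bar W_{j_s}-\bar W_{j_s}^{[i]})-G_{o_s+i}\big|\le E_i:=2\sum_{t\in\Z}|H_t-H_t^{[i]}|,\qquad\|E_i\|_2\le\epsilon .
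\]
Set $u_i:=1$ if $e_sG_{o_s+i}>2c$ for all $s$, set $u_i:=-1$ if $e_sG_{o_s+i}<-2c$ for all $s$, and set $u_i:=0$ otherwise. The variables $G_{o_s+i}$, $1\le s\le r$, are independent and symmetric. Thus $\E u_i=0$ and $\E|u_i|\ge2p^r$. Moreover, $u_i^{[i]}=-u_i$, and $(u_i)_{i\in I}$ is $4K$-dependent. The two properties of $\varphi$ imply
\begin{equation}\label{eq:move}
u_i(T-T^{[i]})\ge2c-E_i\qquad\text{whenever }u_i\ne0 .
\end{equation}

\emph{Step 3: fluctuations of the errors.} We claim that, for every $1$-Lipschitz function $F$,
\begin{equation}\label{eq:fluct}
\sd\Big(\sum_{i\in I}F(E_i)\Big)\le C\ell^{1-\alpha/2}.
\end{equation}
Let $M:=\lceil\sqrt\ell\rceil$ and $\mathcal T:=\{t\in\Z:\min_s|t-o_s|\le M\}$, and put $E_i':=2\sum_{t\in\mathcal T}|H_{i+t}-H_{i+t}^{[i]}|$. Since
\begin{equation}\label{eq:Hnorm}
\|H_{i+t}-H_{i+t}^{[i]}\|_2\le C\sum_s\delta_{o_s-t},
\end{equation}
we have $\|E_i-E'_i\|_2\le C\Theta_M\le C\ell^{-\alpha/2}$. It is thus enough to prove \eqref{eq:fluct} for the $E_i'$.

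Resample the pair $(\varepsilon_v,\varepsilon_v')$. The variable $|H_{i+t}-H_{i+t}^{[i]}|$ then changes in $L^2$ by at most $C\delta_{v-i-t}$, and also by at most twice the bound \eqref{eq:Hnorm}. So $E_i'$ changes by at most $\chi(v-i)$, where
\[
\chi(v):=C\sum_s\sum_{t\in\mathcal T}\min(\delta_{o_s-t},\delta_{v-t}).
\]
Lemma~\ref{lem:ES} and Young's convolution inequality give $\sd(\sum_iF(E_i'))\le\sqrt\ell\sum_v\chi(v)$.

Let $\delta_1^*\ge\delta_2^*\ge\dots$ be the non-increasing rearrangement of $(\delta_i)_{i\in\Z}$. From $\sum_{k>2j+1}\delta_k^*\le\Theta_j$ we get $\delta_k^*\le Ck^{-1-\alpha}$, and therefore $\sum_v\min(\delta^*_k,\delta_v)\le Ck^{-\alpha}$. For fixed $s$, the indices $o_s-t$ with $t\in\mathcal T$ are distinct, and there are at most $r(2M+1)$ of them. Hence
\[
\sum_v\chi(v)\le C\sum_{k=1}^{r(2M+1)}k^{-\alpha}\le C\ell^{(1-\alpha)/2},
\]
which proves \eqref{eq:fluct}.

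\emph{Step 4: the concentration function.} Let $w:=\max(c,\tau\sqrt\ell)$ and $Q:=\sup_x\PP(|T-x|\le w)$. Fix $x$ and define
\[
\Phi(z):=\max(-2w,\min(z-x,2w))\quad(z\in\R),\qquad\Psi(z):=\min(z,z^2/c)\quad(z\ge0).
\]
We claim that
\begin{equation}\label{eq:pointwise}
u_i\big(\Phi(T)-\Phi(T^{[i]})\big)\ge c|u_i|\ind{|T-x|\le w}-5\sum_{k\ge0}\Psi(2^{-k}E_i)\ind{|T-x|\le2^{k+2}w}.
\end{equation}
This is clear if $u_i=0$. If $u_i\ne0$ and $E_i\le c$, it follows from \eqref{eq:move} and $c\le w$. If $u_i\neq0$ and $E_i>c$, then by \eqref{eq:move} the left-hand side is at least
\[
-\min(E_i,4w)\ind{|T-x|\le2w+E_i}.
\]
Let $k\ge0$ be minimal with $E_i\le2^{k+1}w$. Then $2w+E_i\le2^{k+2}w$ and $\Psi(2^{-k}E_i)=2^{-k}E_i\ge\min(E_i,w)\ge c$. So $c+\min(E_i,4w)\le5\Psi(2^{-k}E_i)$, and \eqref{eq:pointwise} holds in this case too.

Now sum \eqref{eq:pointwise} over $i\in I$ and take expectations. The exchange $[i]$ preserves the joint law of all innovations and reverses $u_i$. The left-hand side therefore becomes
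\[
2\,\E\Big[\Phi(T)\sum_{i\in I}u_i\Big]\le Cw\sqrt\ell .
\]
Since $\sum_i|u_i|$ has mean at least $p^r\ell$ and standard deviation at most $C\sqrt\ell$, the first term on the right contributes at least $cp^r\ell\,\PP(|T-x|\le w)-C\sqrt\ell$.

For the second term, put $S_k:=\sum_{i\in I}\Psi(2^{-k}E_i)$. Then $\E S_k\le4^{-k}\ell\epsilon^2/c$. As $\Psi$ is $2$-Lipschitz, \eqref{eq:fluct} gives $\sd(S_k)\le C2^{-k}\ell^{1-\alpha/2}$. The event $\{|T-x|\le2^{k+2}w\}$ has probability at most $2^{k+2}Q$. By the Cauchy--Schwarz inequality, the amount subtracted is at most
\[
5\sum_{k\ge0}\Big(2^{k+2}Q\,\E S_k+\sqrt{2^{k+2}Q}\,\sd(S_k)\Big)\le\frac{40\epsilon^2}c\,\ell Q+C\sqrt Q\,\ell^{1-\alpha/2}.
\]
Our choice of $\epsilon$ makes $40\epsilon^2/c=cp^r/2$. Taking the supremum over $x$, we obtain
\[
Q\le Cw\ell^{-1/2}+C\sqrt Q\,\ell^{-\alpha/2}.
\]
Hence $Q\le C(w\ell^{-1/2}+\ell^{-\alpha})\le C(\tau+\ell^{-\alpha})$, where we used $\alpha\le1/2$.

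Finally, keep $n$ fixed and let the gaps between the $j_s$ tend to infinity. Each $\bar W_{j_s}$ is an $L^2$-limit of functions of finitely many innovations, so their joint law converges to the product law. Since $\varphi$ is continuous, the portmanteau theorem for the open sets $\{|\varphi-x|<2\tau\}$ gives the bound for independent copies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In both cases, (A) follows from Lemma~\ref{lem:Hannan}. In case (1), $\Lambda_n(1)\le\Theta_{\ell_n}\to0$. In case (2), the second bound in \eqref{eq:Lambda} gives
\[
\Lambda_n(1)\le o(1)\log\frac{\log N_n}{\log\ell_n}+o\Big(\frac1{\log N_n}\Big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The sequence $(a_i)$ is non-increasing, and
\begin{equation}\label{eq:reg}
\sum_{i>M}a_i^2\le a_M^2M^{2\beta}\sum_{i>M}i^{-2\beta}\le CMa_M^2 .
\end{equation}
If $b\ge2K$, then $Na_N\le2\sum_{K\ell<i\le N}a_i$. Part (1) thus follows from \eqref{eq:Lambda} and \eqref{eq:reg}.

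For part (2), we add to Gaussian white noise a sequence of small perturbations, each tuned to one sample size. Perturbations spread over many scales are also used for lower bounds in \cite{Jir}.

\emph{Step 1: the process.} Let $\Gamma:=200$, and let $\kappa\in(0,1/2)$ satisfy $2\sqrt5\,\kappa^{1/3}\le1/16$. Choose positive integers $K_n$ with $3\Gamma\sum_nK_n^{-1/2}\le\kappa$. Since \eqref{eq:star} fails, there is $c_0>0$ such that, after passing to a subsequence of $(b_n,\ell_n)$ and relabelling,
\[
\sum_{K_n\ell_n<i\le N_n}a_i\ge c_0\quad(n\ge1),\qquad N_n>N_{n-1},\quad\frac1{\ell_n}\le2^{-n}a_{N_{n-1}}\quad(n\ge2).
\]
Define
\[
c_{n,i}:=\frac{\Gamma\min(a_i,a_{K_n\ell_n})}{\sum_{v=1}^{N_n}\min(a_v,a_{K_n\ell_n})}\quad(1\le i\le N_n),
\]
and $c_{n,i}:=0$ for all other $i$. Put $w_n^2:=\sum_ic_{n,i}^2$. The denominator above is at least $\max(c_0,K_n\ell_na_{K_n\ell_n})$. Together with \eqref{eq:reg}, this gives
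\begin{equation}\label{eq:c}
\sum_ic_{n,i}=\Gamma,\quad c_{n,i}\le\min\Big(Ca_i,Ca_{\ell_n},\frac\Gamma{K_n\ell_n}\Big),\quad
w_n^2\le\min\Big(C\ell_na_{\ell_n}^2,\frac{\Gamma^2}{K_n\ell_n}\Big).
\end{equation}
Let $\varepsilon_t=(\zeta_t,\zeta_t^{(1)},\zeta_t^{(2)},\dots)$ have independent standard normal components, and set
\[
X_t:=\zeta_t+\sum_{n\ge1}A_{n,t}G_{n,t},\qquad A_{n,t}:=\frac1{\sqrt{\ell_n}}\sum_{i=0}^{\ell_n-1}\zeta_{t-i},\qquad G_{n,t}:=\sum_ic_{n,i}\zeta^{(n)}_{t-i}.
\]
The series converges in every $L^p$ with $p<\infty$, because $\sum_nw_n<\infty$.

Resampling $\varepsilon_{t-i}$, $i\ge0$, changes $A_{n,t}G_{n,t}$ in $L^2$ by at most
\begin{equation}\label{eq:effect}
\sqrt2\big(w_n\ell_n^{-1/2}\ind{i<\ell_n}+c_{n,i}\big).
\end{equation}
This vanishes for $i>N_n$, and by \eqref{eq:c} it is at most $C\min(a_i,1/\ell_n)$ for $i\ge1$. For fixed $i\ge1$, the first $n$ with $N_n\ge i$ thus contributes at most $Ca_i$, and each later $n$ contributes at most $C2^{-n}a_i$. Hence $\delta_i=O(a_{|i|})$.

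Next, $P_0(A_{n,t}G_{n,t})=0$ unless $0\le t<\ell_n$. In that range its norm is bounded by \eqref{eq:effect} with $i=t$. Therefore
\[
\sum_t\|P_0(X_t-\zeta_t)\|_2\le3\Gamma\sum_nK_n^{-1/2}\le\kappa,
\]
and \eqref{eq:Hannan} holds. With $Z^0_j:=\ell^{-1/2}\sum_{t\in B_{n,j}}\zeta_t$, Lemma~\ref{lem:Hannan} gives $\|Z_{n,j}-Z_j^0\|_2\le\kappa$. Thus $1/2\le\sigma\le3/2$. Since $x\mapsto\E|x-\sigma\zeta_1|$ is $1$-Lipschitz, $4\gamma^2\le4\sigma^2\le9$.

\emph{Step 2: a shift of the innovations.} Fix $n$ and let $F_n:=\sqrt b(U_n-\mu_n)$. Let $F_n^+$ be the same statistic after $N^{-1/2}$ has been added to each $\zeta_u^{(n)}$ with $-N<u\le N$. The shifted law of the innovations has a density with second moment $\mathrm e^2$ with respect to the original law. Hence
\begin{equation}\label{eq:CM}
\PP(F_n^+\ge x)\le\mathrm e\,\PP(F_n\ge x)^{1/2}\qquad(x\in\R).
\end{equation}
The shift adds $\Gamma N^{-1/2}$ to $G_{n,t}$ for $1\le t\le N$. So it adds $\Gamma b^{-1/2}\bar A_j$ to $W_{n,j}=Z_{n,j}$, where $\bar A_j:=\ell^{-1}\sum_{t\in B_{n,j}}A_{n,t}$. By convexity of the absolute value,
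\[
F_n^+\ge F_n+\Gamma T_n,\qquad T_n:=\frac1{b(b-1)}\sum_{1\le j\ne k\le b}\sgn(Z_{n,j}-Z_{n,k})(\bar A_j-\bar A_k).
\]

Define $T_n^0$ like $T_n$, with $Z_j^0$ in place of $Z_{n,j}$. The Gaussian sequence $(Z_j^0,\bar A_j)_j$ is $1$-dependent, with $\|\bar A_j\|_2\le1$ and $\Cov(Z_j^0,\bar A_j)=(\ell+1)/(2\ell)$. For $|j-k|\ge2$, Gaussian regression gives
\[
\E\big[\sgn(Z_j^0-Z_k^0)(\bar A_j-\bar A_k)\big]=\frac{\ell+1}{2\ell}\,\E|Z_j^0-Z_k^0|\ge\frac1{\sqrt\pi}.
\]
As $\Var T_n^0=O(1/b)$, it follows that $\PP(T_n^0\ge1/2)\to1$.

The signs of $Z_{n,j}-Z_{n,k}$ and $Z_j^0-Z_k^0$ differ with probability at most
\[
\PP(|Z_j^0-Z_k^0|\le\kappa^{2/3})+4\kappa^2/\kappa^{4/3}\le5\kappa^{2/3}.
\]
By the Cauchy--Schwarz inequality, $\E|T_n-T_n^0|\le2\sqrt5\,\kappa^{1/3}\le1/16$. Markov's inequality now gives $\liminf_n\PP(T_n\ge1/4)\ge3/4$.

Suppose that $F_n\to\Nor(0,4\gamma^2)$ in distribution. Then $\liminf_n\PP(F_n>-1)\ge1/2$, and so $\liminf_n\PP(F_n^+\ge49)\ge1/4$. On the other hand, \eqref{eq:CM} and Chebyshev's inequality for the limit law give $\limsup_n\PP(F_n^+\ge49)\le3\mathrm e/49<1/4$. This contradiction proves part (2).
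\end{proof}

\subsection{Verification of Examples}

\begin{proof}[Details of Example \ref{ex:linear}]
Factorising $x^k-y^k$ and applying H\"older's inequality, we find for $k\le m$
\[
\|X_0^k-(X_0^{*,i})^k\|_2\le k\|X_0\|_{2k}^{k-1}\|X_0-X_0^{*,i}\|_{2k}\le C|a_{-i}|.\qedhere
\]
\end{proof}

The other two examples use the following observation. A tight sequence remains tight when conditioned on events whose probabilities are bounded away from zero. For two such sequences of events and any couplings of the two conditional laws, the differences of the coupled variables are therefore tight. The centring constants cancel in these differences.

\begin{proof}[Details of Example \ref{ex:range}]
Pass to a subsequence with $b_n/\ell_n\ge64^n$ and $N_n>4N_{n-1}$, and let $x_n:=2^{-n}\sqrt{N_n}$. Let $X_0$ be symmetric with $\PP(|X_0|=x_n)=1/N_n$ for $n\ge1$, and with the remaining mass on $\pm1$. Then $\E X_0^2\le1+\sum_n4^{-n}$, and
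\[
\sqrt b\,U_n=\frac2{\sqrt b}\sum_{j=1}^b\Big(Z_{n,j}+\frac{Z_{n,j}^2}{\sqrt\ell}\Big).
\]
Consider the event that none of $|X_1|,\dots,|X_N|$ equals $x_n$, and the event that exactly one does. Both probabilities tend to $1/\mathrm e$. The statistic is invariant under permutations of the blocks and within blocks. Its law on the second event is thus obtained from a sample conditioned on the first by overwriting $X_1$ with $\pm x_n$, the sign being chosen at random.

This changes $Z_{n,1}$ from $O_\PP(1)$ to $\pm2^{-n}\sqrt b+O_\PP(1)$. So $\sqrt b\,U_n$ changes by $(2+o_\PP(1))4^{-n}\sqrt{b/\ell}$, which tends to infinity in probability. Tightness is therefore impossible.
\end{proof}

\begin{proof}[Details of Example \ref{ex:jump}]
Pass to a subsequence with $b_n/\ell_n\ge256^n$ and $N_n$ strictly increasing, and let $q_n:=8^{-n}$. Let $\varepsilon_t=(\chi_t,\upsilon_t,I_{1,t},I_{2,t},\dots)$ have independent components. Here $\chi_t$ is uniform on $\{-1,0,1\}$, $\upsilon_t$ is uniform on $(0,1)$, and $I_{n,t}$ is Bernoulli with mean $1/N_n$. Call $t$ \emph{$n$-covered} if $I_{n,t-i}=1$ for some $1\le i\le q_nN_n$. This has probability at most $q_n$. Set
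\[
D_t:=\upsilon_t\sum_{n\ge1}2^{-N_n}\ind{t\text{ is $n$-covered}}\in[0,1),\qquad X_t:=\chi_t+D_t-D_{t-1}.
\]
Then $\delta_i=O(2^{-|i|})$ and $\sigma^2=2/3$. Almost surely, $W_{n,j}=0$ if and only if $\sum_{t\in B_{n,j}}\chi_t=0$ and neither of the endpoints $(j-1)\ell$ and $j\ell$ is covered at any level. Let $R_n$ be the number of such $j\in\{1,\dots,b\}$. Then $\sqrt b\,U_n=2R_n/\sqrt b+O_\PP(1)$.

Compare the event that $I_{n,t}=0$ for all $|t|\le N$ with the event that $I_{n,t}=1$ for some $0\le t\le N/2$. Their probabilities are bounded away from zero. Couple the two conditional laws by keeping all components other than $(I_{n,t})_t$ equal. On the first event, no endpoint is $n$-covered. On the second, at least $q_nb/2$ blocks have an $n$-covered endpoint.

Each of these blocks has an endpoint covered at another level with probability at most $2\sum_kq_k=2/7$. By Markov's inequality, with probability at least $3/7$ this happens for at most half of them. Given this, the difference of the two values of $R_n$ dominates a binomial variable with $\lceil q_nb/4\rceil$ trials and success probability $\PP(\chi_1+\dots+\chi_\ell=0)\ge c/\sqrt\ell$, where $c>0$ is an absolute constant. Since $q_n\sqrt{b/\ell}\ge2^n$, the difference divided by $\sqrt b$ is not tight.
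\end{proof}

\appendix
\section{Appendix}

The three lemmas below are known. We state them in the form used above.

\subsection{Auxiliary results for Bernoulli shifts}

\begin{lemma}\label{lem:ES}
Let $T$ be a square integrable, vector-valued function of independent variables $(\xi_k)_{k\in\Z}$. For $A\subset\Z$, let $T^{*,A}$ be obtained by resampling all $\xi_k$ with $k\in A$. Then
\[
\|T-T^{*,A}\|_2^2=2\,\big\|T-\E[T\mid\xi_k,k\notin A]\big\|_2^2\le\sum_{k\in A}\|T-T^{*,k}\|_2^2 .
\]
\end{lemma}

\begin{proof}
The identity holds because $T$ and $T^{*,A}$ are conditionally i.i.d.\ given $(\xi_k)_{k\notin A}$. If $T$ depends on finitely many variables, the bound is the Efron--Stein inequality \cite{ES,Steele}, applied conditionally and to each coordinate. In general, apply it to $\E[T\mid\xi_k,|k|\le M]$, for which the right-hand side is no larger, and let $M\to\infty$.
\end{proof}

The next lemma combines Hannan's martingale approximation \cite{Han} with an observation of Wu \cite{Wu}.

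\begin{lemma}\label{lem:Hannan}
Let $(Y_t)$ be a centred, square integrable Bernoulli shift in $\R^m$, and let $\pi_t:=\|P_0Y_t\|_2$. Then $\pi_t\le\delta_{-t}(Y)$. If $\Pi:=\sum_t\pi_t<\infty$, then $\|\sum_{t=1}^\ell Y_t\|_2\le\Pi\sqrt\ell$, and \textup{(A)} holds for every sequence $\ell_n\to\infty$. The matrix $\Sigma=\sum_t\Cov(Y_0,Y_t)$ is the covariance matrix of $\sum_tP_0Y_t$.
\end{lemma}

\begin{proof}
The first claim follows from $P_0Y_t=\E[Y_t-Y_t^{*,0}\mid\F_0]$. We have the orthogonal expansion $Y_t=\sum_iP_iY_t$, with $\|P_iY_t\|_2=\pi_{t-i}$. This shows that the covariances are absolutely summable and, by Young's inequality, gives the bound on the partial sums.

The variables $d_i:=\sum_tP_iY_t$ are stationary ergodic martingale differences. By orthogonality and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{t=1}^\ell(Y_t-d_t)\Big\|_2^2\le\sum_i\Big(\sum_t|\ind{1\le t\le\ell}-\ind{1\le i\le\ell}|\,\pi_{t-i}\Big)^2\le2\Pi\sum_u\min(|u|,\ell)\,\pi_u=o(\ell).
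\]
Condition (A) now follows from the martingale central limit theorem, the ergodic theorem and the Cram\'er--Wold device. Both expressions for $\Sigma$ equal the limit of the covariance matrix of $Z_{n,1}$.
\end{proof}

\subsection{A tool for the proof of Theorem \ref{thm:array}}

\begin{lemma}\label{lem:mdep}
Fix $d$. For each $n$, let $(T_{n,j})_j$ be stationary, centred and $d$-dependent, and suppose that $(T_{n,1}^2)_{n\ge1}$ is uniformly integrable. Put $S_n:=b_n^{-1/2}\sum_{j=1}^{b_n}T_{n,j}$. Then $\E\mathrm e^{\mathrm itS_n}-\mathrm e^{-t^2\Var(S_n)/2}\to0$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The variances are bounded, so we may pass to a subsequence along which they converge. The claim is trivial if the limit is zero. Otherwise, uniform integrability gives Lindeberg's condition. Under that condition, the standardised row sums of a centred $d$-dependent array are asymptotically standard normal; see Orey \cite{Orey} and Janson \cite[Theorem 1.1]{Jan}.
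\end{proof}

\end{document}
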